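# The Nelder–Mead Method Can Fail with Positive Probability on Strictly Convex C³ Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every sufficiently large $n$, we construct a strictly convex $C^3$ function on $\mathbb R^n$ with bounded level sets, together with a nonempty open set of initial simplices from which the Nelder–Mead method with standard coefficients converges to a nonstationary point. The result holds for both the original and the ordered version of the method. McKinnon's counterexamples reach the same smoothness, but for differentiable functions his type of run occurs only on a set of measure zero. Our result shows that a random choice of the initial simplex does not restore convergence in this class. The paper ends with the limitations of the construction and some open questions.

## 1. Introduction

The Nelder–Mead (NM) method [1] seeks a minimizer of $f:\mathbb R^n\to\mathbb R$ by moving a simplex according to comparisons of function values. Positive results about it are scarce. For strictly convex functions on $\mathbb R^2$ with bounded level sets, Lagarias, Reeds, Wright and Wright [2] proved that the vertex values have a common limit and that the diameters tend to zero. Lagarias, Poonen and Wright [3] obtained convergence to the minimizer in this setting when the Hessian is continuous and positive definite and expansions are omitted. Kelley [4] proved stationarity under a sufficient decrease condition.

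Galántai [5,6,7] writes the simplex sequence as an infinite matrix product and gives conditions for its convergence to a point. In [7], which is our starting point, he suggests that this tendency may account for the practical success of the method. He also recalls Wright's question [8] of whether there are failure modes other than McKinnon's. The closest earlier evidence of failure is the following.

- McKinnon [9] gave strictly convex functions on $\mathbb R^2$, with up to three continuous derivatives, for which repeated inside contractions converge to a nonstationary vertex. His run requires a limiting direction, which depends linearly on the initial simplex, to be orthogonal to the gradient at that vertex. This is a condition of measure zero.
- Further examples of unbounded simplex sequences, nonstationary limits and limit simplices of positive diameter are listed in [7].
- Torczon [10] observed stagnation numerically in higher dimensions.

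These examples leave room for a theorem asserting convergence from almost every initial simplex. We show that no such theorem holds for strictly convex $C^3$ functions with bounded level sets in high dimensions. For all sufficiently large $n$, there is such a function for which every run from a certain open set of simplices converges to a nonstationary point (Theorem 2). We know of no earlier differentiable convex function with an open set of failing initial simplices.

The failure mode has two parts. Repeated outside contractions flatten the simplex, but this motion is unstable. Between the contractions, the function makes three vertices perform long sequences of reflections. The comparisons made during these reflections measure the deviation from the unstable motion, and the reflections correct it.

Section 2 describes the method and its matrices. Section 3 studies the spectrum of the contracting products, and Section 4 fits a convex function to them. The correction is designed in Section 5 and realized by reflections in Section 6. Section 7 contains the main theorem.

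## 2. The Method and Its Matrix Representation

Put $N=n+1$ and let $S=[x_1,\dots,x_N]$ be a nondegenerate simplex. Let $x_j$ be a worst vertex, let $x_c$ be the centroid of the others, and put $x(\alpha)=(1+\alpha)x_c-\alpha x_j$. Denote the best, second worst and worst values by $f_\ell\le f_m\le f_h$, and put $f_r=f(x(1))$. The vertex $x_j$ is replaced as follows.

- If $f_r<f_\ell$, take $x(2)$ if its value is below $f_r$, and $x(1)$ otherwise.
- If $f_\ell\le f_r<f_m$, take $x(1)$ (reflection).
- If $f_m\le f_r<f_h$ and $f(x(\frac12))\le f_r$, take $x(\frac12)$ (outside contraction).
- If $f_r\ge f_h$ and $f(x(-\frac12))<f_h$, take $x(-\frac12)$ (inside contraction).

In the remaining cases the simplex shrinks. We allow any choice among tied worst vertices, which covers both the original and the ordered algorithm of [7].

Let $e=(1,\dots,1)^T$. As in [7], accepting $x(\alpha)$ replaces $S$ by $ST_j(\alpha)$, where $T_j(\alpha)$ is the identity matrix with its $j$th column changed to $\frac{1+\alpha}{n}(e-e_j)-\alpha e_j$. We write
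$$R_j=T_j(1),\qquad O_j=T_j(\tfrac12),\qquad C_j=T_j(-\tfrac12).$$
Affine maps of $\mathbb R^n$ act on simplices from the left and commute with these multiplications.

Give the hyperplane $H=\{a:e^Ta=1\}$ of barycentric coordinates its Euclidean metric. Then $T_j(\alpha)$ fixes the facet opposite to $e_j$ and multiplies its normal $\bar e_j=e_j-e/N$ by $-\alpha$.

For a nonempty proper index set $A$, let $c_A$ be the centroid of the opposite face, whose vertices are the $e_i$ with $i\notin A$. The orthogonal complement of this face at $c_A$ is
$$V_A=\Big\{c_A+\sum_{i\in A}a_i(e_i-c_A)\Big\}.$$
Its directions are spanned by the $\bar e_i$ with $i\in A$. Let $\Sigma_A\subset V_A$ be the sphere with center $c_A$ through the $e_i$, $i\in A$. Let $q_A$ be the squared distance from $c_A$, normalized to equal $1$ on $\Sigma_A$. For $|A|\le3$,
$$q_A=(1+O(1/n))\sum_{i\in A}a_i^2. \tag{1}$$
Let $SO_A$ be the group of rotations of $H$ that fix the opposite face, and let $\mathfrak k_A$ be its Lie algebra.

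For the rest of this section, let $n\ge3$ and $|A|=3$, and call the indices of $A$ simply $1,2,3$. A word $j_1\dots j_l$ stands for $R_{j_1}\cdots R_{j_l}$. It is *reduced* if adjacent letters differ. Its $i$th letter *creates* the point $R_{j_1}\cdots R_{j_i}e_{j_i}\in\Sigma_A\cap n^{-i}\mathbb Z^N$. The next argument is in the spirit of Świerczkowski's theorem on chains of tetrahedra [11].

**Lemma 1.** *The points $e_1,e_2,e_3$ and the points created by a reduced word are pairwise distinct.*

**Proof.** Take a prime $p$ with $|2/n|_p>1$. A new point equals $2/n$ times the sum of the retained vertices, minus the removed vertex. The previously created point is retained. By induction, the $i$th created point has $p$-adic maximum norm $|2/n|_p^i$. □

Let $\Lambda_l$ be the set of all these points for reduced words of length at most $l$, so that $|\Lambda_l|\le6\cdot2^l$. Call $h\in SO_A$ *generic* if $\operatorname{dist}(h\Lambda_l,\Lambda_l)\ge c\,n^{-l}$ for some $c>0$ and all $l$. The Haar measure of the set where this distance is below $n^{-l}$ is $O(4^ln^{-2l})$. By the Borel–Cantelli lemma, almost every $h$ is generic.

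We need the spectral gap theorem of Bourgain and Gamburd [12], in the form given in Theorem 1.2 of [13].

**Theorem 1** ([12,13]). *Suppose that the support of a probability measure on $SO(3)$ generates a dense subgroup, and that its elements have algebraic adjoint matrices in a fixed basis. Then its averaging operator on the mean-zero functions in $L^2(SO(3))$ has spectral radius less than $1$.*

We call the words $12$, $1212$ and $1312$ *syllables*. Fix a bi-invariant Riemannian distance on $SO_A$.

**Lemma 2.** *Let $X_l$ be a product of $l$ independent, uniformly chosen syllables. There are $C>0$ and $\vartheta<1$, depending on $n$, such that the following hold for $0<\rho<1/2$.*

*(i) For $a,a'\in\Sigma_A$, $\Pr(\|X_la-a'\|\le\rho)\le C(\rho+\vartheta^l)$.*

*(ii) For $h\in SO_A$ and $l\ge C\log(1/\rho)$, $C^{-1}\rho^3\le\Pr(\operatorname{dist}(X_l,h)\le\rho)\le C\rho^3$.*

**Proof.** The quotients of syllables include $R_1R_2$ and $R_1R_3$. These rotations have different axes and, by Lemma 1, infinite order. Hence they generate a dense subgroup. All matrices involved are rational. Theorem 1, applied to the law of a quotient of two independent syllables, shows that averaging over one syllable has norm at most some $\theta\in(0,1)$ on mean-zero functions.

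Let $Y$ be independent and uniform on the ball of radius $r$ about the identity. The density of $X_lY$ is then within $C\theta^lr^{-3/2}$ of $1$ in $L^2$. Take $r=\theta^{l/3}$ for (i) and $r=\rho/2$ for (ii). □

## 3. Sweeps and Their Spectral Properties

In Sections 3 and 4, $n$ is sufficiently large. Unless stated otherwise, the constants $c,C>0$ and the implied constants are absolute.

A *sweep* is a matrix
$$G=O_1\cdots O_{j-1}\;\big(h\,C_jR_{j+1}R_{j+2}C_{j+1}C_{j+2}\big)\;O_{j+3}\cdots O_N, \tag{2}$$
where $1\le j\le N-2$ and $h\in SO_{\{j,j+1,j+2\}}$. Its *blocks* are the *triple* $\{j,j+1,j+2\}$ and the remaining singletons. The rotation $h$ will later be replaced by a reduced word.

When a sweep is applied to a simplex, we carry $V_A,\Sigma_A,q_A$ to $\mathbb R^n$ by the simplex reached just before block $A$ is processed. For a singleton, the sphere consists of the vertex and its reflection.

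Let $r_1,\dots,r_4$ be the reflection points computed in the last four moves of the triple. With $\tau=2/n$ and some $\gamma=\frac34+O(1/n)$, the four values $1-q_A(r_i)$ are
$$\gamma\tau^2,\qquad\gamma(\tau+\tau^2)^2,\qquad\gamma(\tau^2+\tau^3)^2,\qquad\gamma(\tau^2+O(\tau^4)). \tag{3}$$
To see this, note that reflections preserve the form $q_A$ of the current simplex. A contraction gives $q_A^{\rm old}=q_A^{\rm new}-\gamma a^2$, where $a$ is the barycentric coordinate of the new vertex. For the first contraction, $a$ takes the values $\tau$, $\tau+\tau^2$, $\tau^2+\tau^3$ and $O(\tau^2)$ at $r_1,\dots,r_4$. For the second, $a(r_4)=\tau$.

The *sites* of a block are the points of its sphere, together with $r_1,\dots,r_4$ in the case of the triple.

A row vector $b$ represents the affine function with values $b_i$ at the vertices, and a sweep changes it to $bG$. Write $\bar b$ for its mean and $\|b\|_0=\|b-\bar be^T\|$.

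**Lemma 3.** *(i) Let $G'$ be the product over an initial segment of the blocks of a sweep. Then $G'=M+E$ and $G'^{-1}=M^{-1}+E'$, where $E,E'$ have entries $O(1/n)$. The matrix $M$ is block diagonal. It is half an orthogonal matrix on each processed block and the identity elsewhere.*

*(ii) In the barycentric coordinates of the simplex at the start of the sweep, each intermediate centroid has entries $O(1/n)$. Each site is a unit vector supported on its block, plus a vector with entries $O(1/n)$.*

*(iii) We have $\|bG\|_0\le(1-c)\|b\|_0$, and every product of sweeps has norm at most $C$.*

**Proof.** Processing a block transforms the differences between its vertices and the centroid of the others by half an orthogonal matrix, up to $O(1/n)$. Consider the sum of the barycentric vectors of all current vertices, which initially equals $e$. Each of its entries is multiplied by $1+O(1/n)$ at every block, and receives one additive change $O(1)$, at its own block. The entries therefore remain bounded. This proves (ii) and the formula for $G'$. Undoing the blocks in reverse order gives the formula for the inverse.

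For (iii), let $d_A$ be the norm of $(b_i-\bar b)_{i\in A}$ when $A$ is reached. The block acts on the directions of $V_A$ with norm $\frac12+O(1/n)$ and fixes their orthogonal complement. It therefore lowers $\|b\|_0^2$ by at least $d_A^2/2$, and it changes the mean by $O(d_A/n)$.

If $\Delta$ is the total decrease of $\|b\|_0^2$, the mean varies by $O(\sqrt{\Delta/n})$ during the sweep. Hence the initial vector satisfies
$$\|b\|_0\le\Big(\sum_A d_A^2\Big)^{1/2}+O(\sqrt\Delta)=O(\sqrt\Delta).$$
This proves the contraction. The changes of $\sqrt N\,\bar b$ in successive sweeps are then bounded by a geometric series, which proves the last assertion. □

A matrix with entries $O(1/n)$ has Euclidean norm $O(1)$. Its norms from $\ell^1$ to $\ell^2$ and from $\ell^2$ to $\ell^\infty$ are $O(n^{-1/2})$. In particular, $\|G'\|$ and $\|G'^{-1}\|$ are bounded.

Put $\lambda=\exp(0.7)$, so that $\lambda>2$ and $4\log\lambda<3$. Define
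$$Q(b)=\sum_{i=1}^N w_ib_i^2-2N\bar b^2,\qquad w_i=\lambda^{2i/N}.$$

**Lemma 4.** *Every sweep satisfies $\lambda^2Q(bG)-Q(b)\ge c\|bG\|^2$.*

**Proof.** Let $\|b\|=1$ and $b'=bG$. Let $m_i$ be the mean just before the block of $i$ is processed, and put $m_{N+1}=\bar b'$. By Lemma 3, $m_i=O(n^{-1/2})$.

For a singleton, let $s$ be the mean of the other values. Then $b_i'=\frac32s-\frac12b_i$, so $4b_i'^2-b_i^2=3s^2+4s(b_i'-b_i)$. Since $s=m_i+(m_i-b_i)/n$ and $b_i'-b_i=N(m_{i+1}-m_i)$,
$$4b_i'^2-b_i^2=3m_i^2+2N(m_{i+1}^2-m_i^2)+O\big((b_i^2+m_i^2)/n\big).$$
Over the triple, the $w_i$-weighted sums of both sides are $O(n^{-1/2})$ by Lemma 3.

Multiply by $w_i$ and sum by parts. Since $2N(w_i-w_{i-1})\le3w_i$, we get
$$4\sum w_ib_i'^2-\sum w_ib_i^2\ge2N(\lambda^2\bar b'^2-\bar b^2)-O(n^{-1/2}).$$
Thus $\lambda^2Q(b')-Q(b)\ge(\lambda^2-4)\|b'\|^2-O(n^{-1/2})$. Finally, $\|b'\|\ge c$ because $G^{-1}$ is bounded. □

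Let $(G_t)_{t\in\mathbb Z}$ be any sequence of sweeps with period $P$, and put $W=G_0\cdots G_{P-1}$.

**Lemma 5.** *The matrix $W$ has a simple eigenvalue $\mu\in(0,\lambda^{-3P})$, and all its other eigenvalues have modulus greater than $\lambda^{-P}$. Let $W\nu_0=\mu\nu_0$, $\nu_0\ne0$, and $\nu_t=G_t\nu_{t+1}$. Then*
$$\|\nu_t\|_\infty\le Cn^{-1/2}\|\nu_t\|. \tag{4}$$
*If $b_{t+1}=b_tG_t$ are row vectors with $b_0\nu_0=0$, then*
$$\|b_s\|\le C\lambda^{t-s}\|b_t\|\qquad(s\le t). \tag{5}$$

**Proof.** The characteristic equation of repeated outside contractions (compare [14]) is
$$z^N=\tfrac3{2n}(z+\dots+z^n)-\tfrac12 .$$
For $z=\exp(-s/N)$, the right side minus the left side tends to
$$\frac{3(1-\exp(-s))}{2s}-\frac12-\exp(-s).$$
This is positive at $s=2.12$ and negative at $s=2.2$. Hence there is a root with $\exp(-2.2)<z^N<\exp(-2.12)$.

The vector $b^*=(z,z^2,\dots,z^N)$ satisfies $b^*O_1\cdots O_N=z^Nb^*$. The different treatment of the triple causes an error of norm $O(1)$, so
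$$b^*G_t=z^Nb^*+O(n^{-1/2})\|b^*\|. \tag{6}$$
Since $\lambda z^N<1$, Lemma 4 gives $Q(b^*)\le-c\|b^*\|^2$.

We now use the standard inertia argument. By Lemma 4, $\lambda^{2t}Q(b_t)$ increases strictly along every nonzero solution of $b_{t+1}=b_tG_t$. This also holds for complex solutions, with the Hermitian extension of $Q$. Thus no eigenvalue has modulus $\lambda^{-P}$.

On the invariant row space of the smaller eigenvalues, the sequence tends to zero as $t\to\infty$, so $Q$ is negative definite there. On that of the larger eigenvalues, it tends to zero as $t\to-\infty$, so $Q$ is positive definite there. The form $Q$ is positive definite on $\{\bar b=0\}$ and negative at $b^*$. Hence there is exactly one smaller eigenvalue $\mu$.

If $b_0\nu_0=0$, it follows that $Q(b_t)\ge0$ for all $t$. Lemma 4 then gives $Q(b_t)\ge c\|b_t\|^2$, and monotonicity yields (5).

Since $Q$ is bounded and nonnegative on $\nu_t^\perp$, the distance of $b^*$ from that hyperplane is at least $c\|b^*\|$. Equivalently, $|b^*\nu_t|\ge c\|b^*\|\|\nu_t\|$. By (6),
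$$\frac{b^*\nu_t}{b^*\nu_{t+1}}=z^N+O(n^{-1/2})\in(0,\lambda^{-3}).$$
The product of these ratios over one period is $\mu$.

Finally, by Lemma 3(i) and $\lambda^3>8$, the periodic sequence $\rho_t=\|b^*\|\|\nu_t\|_\infty/|b^*\nu_t|$ satisfies $\rho_{t+1}\le\frac{2\sqrt3}8\rho_t+O(n^{-1/2})$. This proves (4). □

Fix a nondegenerate $S_0$, put $S_{t+1}=S_tG_t$, and let $D$ be the affine map with $S_{t+P}=DS_t$. Its linear part is similar to the restriction of $W$ to $e^\perp$. By Lemmas 3 and 5, there are affine coordinates $x=(u,y)\in\mathbb R^{n-1}\times\mathbb R$ such that
$$D(u,y)=(D_0u,\mu y),\qquad D_0^k\to0,\qquad\mu^k\|D_0^{-k}\|^3\to0, \tag{7}$$
both limits being geometric. We call the $y$-direction *vertical*. It is the direction of $S_t\nu_t$, so (5) applies to every affine function of $u$.

## 4. A Convex Function Adapted to the Sweeps

We fit a convex function to the prescribed motion, a strategy used for other algorithms by Bolte and Pauwels [15]. As in [9], the function is self-similar and has a nonzero slope in the flattened direction.

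**Lemma 6.** *There are $\varepsilon>0$ and convex quadratic polynomials $\psi_{t,A}(u)$, one for each block of each sweep, such that*
$$\psi_{t+P,A}=\mu\,\psi_{t,A}\circ D_0^{-1},\qquad\psi_{t,A}(0)<0. \tag{8}$$
*With $\varphi=\sup\psi_{t,A}$ and $F=\varphi(u)+\varepsilon y$, the following hold.*

*(i) Near the sites of a block, its own polynomial exceeds all the others by a positive margin.*

*(ii) The polynomial of a triple has positive definite Hessian, and $F$ is constant on its sphere. When the triple is reached, all other vertices have smaller values.*

*(iii) Apart from comparisons between points on the sphere of a triple, the comparisons of $F$ needed for the moves in (2) hold strictly.*

**Proof.** Consider a block $A$ of sweep $t$, in the barycentric coordinates of the simplex at which it is reached. By Lemma 3(i), the vertical vector $\nu$ still satisfies (4). Let $\tilde\nu$ be its orthogonal projection on the directions of the opposite face, so that $\|\tilde\nu\|\ge\|\nu\|/2$. The affine functions
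$$\pi_i=e_i^T-\nu_i\,\tilde\nu^T/\|\tilde\nu\|^2\qquad(i\in A),$$
where $\nu_i$ is the $i$th entry of $\nu$, depend only on $u$ and agree with the coordinates $a_i$ on $V_A$. They define an affine projection $\pi$ onto $V_A$. In particular, $u$ is injective on $V_A$. By (4) and Lemma 3(i), $\|\pi_i-e_i^T\|=O(n^{-1/2})$, also in the coordinates of $S_t$.

Put $\mu_t=\mu^{t/P}$, so that $\mu_{t+1}<\mu_t/8$. Define, provisionally,
$$\psi_{t,A}=\mu_t\Big(1-\frac{\min A}{10N}+\frac32(q_A\circ\pi-1)+\frac{\pi_i}{n^2}\Big),$$
where the last term is present only when $A=\{i\}$. At the sites of its own block, this is at least $0.89\mu_t$.

To estimate it at other sites, follow a combination $b$ of the $\pi_i$ whose coefficient vector has norm one. Fix an absolute constant $M_0$. For $|s-t|\le M_0$, Lemma 3(i) shows that $b$, in the coordinates of $S_s$, is $2^{t-s}$ times a unit vector of bounded support, up to an error of norm $o(1)$ as $n\to\infty$. We use Lemma 3(iii) for later sweeps and (5) for earlier ones. By (1) and Lemma 3(ii), a site of another block in sweep $s$ satisfies
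$$q_A\circ\pi\le\begin{cases}o(1),&s=t,\\4^{t-s}+o(1),&0<|s-t|\le M_0,\\C4^{-M_0}+o(1),&s>t+M_0,\\C\lambda^{2(t-s)},&s<t-M_0.\end{cases}$$
Note that $\lambda^2<8$. Choosing first $M_0$ and then $n$ large, we obtain at such a site
$$\psi_{t,A}\le-0.1\mu_t\quad(t\le s),\qquad\psi_{t,A}\le0.8\mu_s\quad(t>s). \tag{9}$$

The sites tend to the origin, so (8) holds. By (7) and (8), the polynomials tend to $0$ as $t\to\infty$ and to $-\infty$ as $t\to-\infty$, uniformly on compact sets. Hence $\varphi$ is finite, convex and nonnegative, and (9) gives (i).

The values at the sites decrease from block to block, because the gaps are of order $\mu_t/n$ and the variation within a block is $O(\mu_t/n^2)$. For a singleton, the reflection point is better than the worst vertex and worse than all the others. The outside contraction point is a site of the next sweep, so it is accepted.

For the triple, (3) shows that $r_1$ is better than the points of the sphere and that $r_2$ is better than $r_1$. Both reflections are therefore accepted. It also shows that $r_3$ is worse than $r_1$ and that $r_4$ is worse than $r_2$. Thus two inside contractions follow. All three contraction points of the triple are sites of the next sweep and have much smaller values.

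Finally, for $0\le t<P$, add
$$\varepsilon\big(\|u-u(\pi x)\|^2-y(\pi x)\big)$$
to the polynomial of the triple, and extend by (8). This gives (ii). By (7), (9) and periodicity, all strict inequalities persist for $F$ if $\varepsilon$ is small enough, depending on $n$ and the sequence of sweeps. □

## 5. Correction of Deviations: The Linear Problem

From now on $n$ is fixed, and constants may depend on it. Let $\mathfrak g$ be the Lie algebra of affine vector fields on $\mathbb R^n$ with zero divergence. A simplex near $S_t$ with the same volume has the form $\exp(\zeta)S_t$ with $\zeta\in\mathfrak g$. Applying $G_t$ leaves the *deviation* $\zeta$ unchanged.

Let $V_t\subset\mathbb R^n$ be the three-dimensional affine space of the triple in sweep $t$. Let $B_t\subset\mathfrak g$ consist of the generators of its rotations. To first order, changing $h$ in (2) adds an element of $B_t$ to the deviation. Put
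$$Z_t=\{\zeta\in\mathfrak g:\ \zeta\text{ is constant and vertical on }V_t\}.$$
Section 6 will show that comparisons on the sphere can measure $\zeta$ modulo $Z_t$.

**Lemma 7.** *There is a periodic sequence of sweeps, all with generic rotations, such that $B_0+\dots+B_{P-1}=\mathfrak g$.*

**Proof.** Work in the coordinates of $S_0$. For a finite sequence $X$ of sweeps, let $\mathcal E(X)$ be the sum of its spaces $B_t$. Let $\mathcal E$ be the sum of all the $\mathcal E(X)$. We have
$$\mathcal E(XX')=\mathcal E(X)+\operatorname{Ad}(X)\mathcal E(X').$$
If $\mathcal E(X)$ has maximal dimension, then $\operatorname{Ad}(X)\mathcal E\subset\mathcal E(X)$, and so $\mathcal E(X)=\mathcal E$.

The same formula shows that $\mathcal E$ is invariant under the group generated by the sweeps. By varying $h$, we see that this group contains the one-parameter groups of a spanning subset of $\mathcal E$. Hence $\mathcal E$ is a Lie algebra. For every $j$, it contains $\operatorname{Ad}(O_1\cdots O_{j-1})\mathfrak k_{\{j,j+1,j+2\}}$.

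For $m\le n$, put $\mathfrak k_m=\mathfrak k_{\{1,\dots,m\}}$. Let $\mathfrak s_m\cong\mathfrak{sl}(m)$ consist of the fields in $\mathfrak g$ that are tangent to $V_{\{1,\dots,m\}}$ and vanish on the opposite face. Let $\mathfrak k_N$ be the algebra of Euclidean motions, and put $\mathfrak s_N=\mathfrak g$. For $m\ge3$, $\mathfrak k_m$ is a maximal subalgebra of $\mathfrak s_m$, and also of $\mathfrak k_{m+1}$ if $m\le n$. Indeed, the quotients are irreducible: they are the traceless symmetric matrices and the standard representation.

Take $0\ne\xi\in\mathfrak k_{\{2,3\}}$. Since $\bar e_1$ is not orthogonal to $\bar e_2$, $\xi$ does not commute with $O_1^2$. Hence $\operatorname{Ad}(O_1)\xi\in\mathcal E\cap\mathfrak s_3$ is not skew, and $\mathfrak s_3\subset\mathcal E$.

Suppose that $\mathfrak s_m\subset\mathcal E$. The matrix $U=O_1\cdots O_{m-2}$ normalizes $\mathfrak s_m$ and $\mathfrak s_{m+1}$. The algebra $\operatorname{Ad}(U^{-1})\mathcal E$ contains $\mathfrak s_m$ and $\mathfrak k_{\{m-1,m,m+1\}}$. By maximality it contains $\mathfrak k_{m+1}$, and then $\mathfrak s_{m+1}$. By induction, $\mathcal E=\mathfrak g$.

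Spanning is an open condition, so the rotations can be made generic. □

Fix such a sequence, and let $\partial_y$ be the unit vertical field. The next lemma is a version of state nullification by memoryless feedback, as studied by Artstein and Weiss [16].

**Lemma 8.** *There are $T=mP$ and linear maps $K_t:\mathfrak g\to B_t$ vanishing on $Z_t$, for $0\le t<T$, such that*
$$(I+K_{T-1})\cdots(I+K_0)\,\mathfrak g\subset\mathbb R\,\partial_y .$$

**Proof.** The fields in $B_t$ take values parallel to $V_t$. By Lemma 7, the directions of the $V_t$ over a period $[kP,(k+1)P)$ span $\mathbb R^n$. Hence the intersection of the $Z_t$ over such a period is $\mathbb R\partial_y$.

Clearly $B_t\not\subset Z_t$. We claim that also $B_{t-1}\not\subset Z_t$. Let $A$ and $A'$ be the two triples. It suffices to find an affine function that vanishes on the face opposite to $A$ and is not constant on $V_t$. Take a barycentric coordinate with index in $A$, just after $A$ has been processed.

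An outside contraction of a vertex with value $0$ gives it $3/(2n)$ times the current sum of the values. The values so produced in the rest of sweep $t-1$ are positive, strictly increasing and $O(1/n)$. If $\max A'>\max A$, the three values on $A'$ are therefore not all equal. Otherwise, when $A'$ is reached, one of its values is $0$, while the centroid, which lies in $V_t$, has a positive value. This proves the claim.

Now let $\zeta\notin\mathbb R\partial_y$ be given at some time. Use $K_t=0$ until a time $t_1$ with $\zeta\notin Z_{t_1}$, and put $t_2=t_1+4P$. Consider the nonempty affine space of sequences $\xi_t\in B_t$, $t_1\le t\le t_2$, with $\zeta+\sum\xi_t=0$. Put $\zeta_t=\zeta+\sum_{s<t}\xi_s$.

For each $t\in(t_1,t_2]$, the condition $\zeta_t\in Z_t$ defines a proper affine subspace. If $[t,t_2]$ contains a period, we can vary $\xi_{t-1}$ freely while keeping the earlier terms fixed. Otherwise $[t_1,t-1]$ contains a period, and we can vary $\xi_t$ freely while keeping the later terms fixed.

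Choose a sequence outside these finitely many subspaces, and choose $K_t$ vanishing on $Z_t$ with $K_t\zeta_t=\xi_t$. The resulting product annihilates $\zeta$. Applying this to a vector in the image of the preceding product lowers the rank on $\mathfrak g/\mathbb R\partial_y$. Repeat until the rank is zero, and complete the last period with $K_t=0$. □

## 6. Correction of Deviations by Reflections

We use a small parameter $\kappa$ and a large fixed exponent $\beta$, and put
$$\eta=\kappa^\beta,\qquad\delta=\eta^3.$$
Constants are independent of $\kappa$. Fix one sweep. Label its triple $1,2,3$, and denote its rotation by $h^*$.

Let $\mathcal H\subset SO_A$ be a fixed finite set containing $I$ and $h^*$, such that $h^{-1}h'$ is generic for distinct $h,h'\in\mathcal H$. With each element associate two distinct axes through the center of the sphere.

A *diagram* is a finite acyclic directed graph with a source and a sink, both of degree one. Every other node is a *fork* (one arc in, two out) or a *join* (two in, one out). Each node has a *type* in $\mathcal H$, which is $I$ for the source and $h^*$ for the sink. Each arc carries a *correction* $\xi\in\mathfrak k_A$ of size $O(\delta)$.

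We shall assign a rotation $h_v$ to each node and a word to each arc. A word consists of the letters $123$, then a sequence of syllables, and then $123$ again. There are two exceptions: the second arc leaving a fork begins with $213$, and the second arc entering a join ends with $132$. Thus all words are reduced and of even length, and the arcs at a node meet it with different letters.

The *stations* are the following points of the sphere:

- the three vertices $h_ve_i$ of each node;
- the point $h^*R_1e_1$;
- the points created by each word, started from the rotation at its tail, except the last three.

**Lemma 9.** *Suppose that the diagram has $O(\kappa^{-2d})$ nodes, where $d$ is fixed. For every sufficiently large $\beta$ and then all small $\kappa$, there are rotations $h_v$ and words of length $O(\log(1/\kappa))$ with the following properties.*

*(i) At the source and the sink, $h_v$ equals the type. At other nodes, it is obtained from the type by rotating through angles at most $\kappa^2$ about the first and then the second axis.*

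*(ii) The word $X$ on an arc from $v$ to $w$ satisfies $\operatorname{dist}(h_vX,\exp(\xi)h_w)\le\delta^2$.*

*(iii) The stations are at mutual distances at least $\eta$.*

*(iv) For each $h\in\mathcal H$, the only stations within $\sqrt\kappa$ of $he_1$ are the points $h_ve_1$ with $v$ of type $h$.*

**Proof.** Choose the angles independently and uniformly in $[0,\kappa^2]$. Given the angles, choose the words independently, each with $3L$ random syllables conditioned on (ii), where $L=\lceil C\log(1/\delta)\rceil$.

Divide the syllables of a word into three runs of length $L$. By Lemma 2(ii), if any one run is deleted, the law of the remaining syllables is at most a constant times the uniform law.

Index the stations on arcs by the positions of the letters that create them. Given one or two stations, delete from each relevant word a run containing neither. A station before the deleted run is $h_va$, where $a$ is determined by the letters up to it. A station after the run is within $O(\delta)$ of $h_wa$, where $a$ is determined by the letters from it onward. We say that the station is *attached* to $v$ or to $w$, respectively. The remaining stations are attached to their own nodes. At the cost of a constant factor, we may now compute with unconditioned syllables that are independent of the angles.

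Two stations attached to the same node are different points along one reduced word, because the arcs meet the node with different letters. If $l$ letters separate them, their distance is at least $cn^{-l}$ by Lemma 1. A distance at most $\rho$ therefore forces $l\ge c\log(1/\rho)-C$. Apply Lemma 2(i) to the longer of the at most two strings of whole syllables between them. For $\rho\ge\eta$ this gives
$$\Pr(\text{distance}\le\rho)\le C\rho^{c_0}, \tag{10}$$
where $c_0>0$ depends only on $n$.

With genericity in place of Lemma 1, the same argument proves (10) for stations attached to the source and the sink. It also proves (10) for $\rho=\sqrt\kappa$ and any pair forbidden by (iv), since replacing $h_v$ by its type moves points by $O(\kappa^2)$.

The last estimate holds for every choice of the angles. Thus each word violates (iv) with probability $O(L\kappa^{c_0/2})<1/2$. The stations not lying on arcs satisfy (iv) automatically for small $\kappa$. Condition each word on (iv). This changes the estimates for pairs by a factor of at most $4$.

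It remains to consider stations attached to different nodes, at least one of which has random angles. Every point of the sphere is a definite distance from one of the two axes. Varying the corresponding angle shows that the probability of a distance below $\eta$ is $O(\eta/\kappa^2)$.

There are $O(\kappa^{-2d}L)$ stations. Hence (iii) fails with probability
$$O\big(\kappa^{-4d}L^2(\eta^{c_0}+\eta\kappa^{-2})\big),$$
which tends to zero if $\beta$ is large. □

Fix a closed ball $\mathcal B$ whose interior contains all sites of the sweeps $0,\dots,T$.

**Lemma 10.** *Let $C_1>0$. For sufficiently large $\beta$ and all small $\kappa$, the polynomials of the triples in sweeps $0,\dots,T-1$ can be changed by smooth, compactly supported functions of $u$ of size $O(\kappa^2)$, so that they remain convex and the following holds.*

*Extend the changes by $\psi_{t+T,A}=\mu^m\psi_{t,A}\circ D_0^{-m}$, and redefine $\varphi$ and $F$ accordingly. If $|f-F|\le\delta^2$ on $\mathcal B$, $0\le t<T$ and $\|\zeta\|\le C_1\delta$, then every NM run for $f$ from $\exp(\zeta)S_t$ reaches $\exp(\zeta')S_{t+1}$, where $\zeta'\in\mathfrak g$ and*
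$$\zeta'=\zeta+K_t\zeta+O(\kappa\delta). \tag{11}$$
*This part of the run stays in $\mathcal B$ and uses only reflections and contractions.*

**Proof.** For small $\kappa$, changes of this size preserve the strict inequalities of Lemma 6. We therefore need only arrange the comparisons on the sphere of each triple. We identify that sphere with $\Sigma_A$.

*Step 1: the quantities to be measured.* For $h\in SO_A$, put
$$\ell_h(\zeta)=dF_{he_1}(\zeta(he_1))-dF_{he_2}(\zeta(he_2)),$$
using the unmodified $F$. Consider also the functionals $\zeta\mapsto\omega(\zeta(he_1))$, where $\omega$ is a linear form in $u$. If all of the latter vanish, $\zeta$ is vertical on $V_t$. If the $\ell_h$ vanish too, $\zeta$ is constant on $V_t$, because $\partial F/\partial y=\varepsilon$. Hence $K_t$ can be expressed through these functionals.

Choose $h^1,\dots,h^{d'}$ so that the $\ell_{h^i}$ span all the $\ell_h$, and put $\omega_i=0$ for $i\le d'$. Choose further pairs $(h^i,\omega_i)$, $d'<i\le d$, spanning the functionals of the second kind. After a small perturbation, $\mathcal H=\{I,h^*,h^1,\dots,h^d\}$ has generic quotients.

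For $i>d'$, take the first axis through $h^ie_1$ and the second along the gradient of $\omega_i$ on $V_t$. We may assume that this gradient is nonzero and that the axes differ. For the other types, take any two distinct axes.

Let $\chi_i(u)$ be smooth, compactly supported and equal to $\omega_i$ near zero. Add to the polynomial the functions
$$c_1\kappa^2\chi_i\big((u-u(h^ie_1))/\kappa\big).$$
For a small fixed $c_1>0$, the Hessian stays uniformly positive definite. Put
$$m_i(\zeta)=\ell_{h^i}(\zeta)+c_1\kappa\,\omega_i(\zeta(h^ie_1)).$$
Then $K_t\zeta$ is a linear combination of the $m_i(\zeta)$ with coefficients in $B_t$ of size $O(1/\kappa)$.

*Step 2: the diagram.* After the source, place a complete binary tree of forks. It locates each $m_i(\zeta)=O(\delta)$ in turn by $\lceil2\log_2(1/\kappa)\rceil$ bisections. A fork $v$ that compares $m_i(\zeta)$ with a threshold $\theta_v=O(\delta)$ has type $h^i$.

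Suppose that each comparison is correct up to an error $O(\kappa^2\delta)$. Then the arc by which the tree is left determines $K_t\zeta$ up to $O(\kappa\delta)$. Use this estimate as the correction on that arc. It is $O(\delta)$ on every arc that can be reached in this way. Put the correction zero on all other arcs. Finally, collect the outgoing arcs into the sink by a binary tree of joins of type $h^1$. There are $O(\kappa^{-2d})$ nodes, so Lemma 9 applies.

*Step 3: the values at the stations.* The functions added in Step 1 vanish at every station. For the first vertex of a node of type $h^i$, this follows from the choice of axes. For all other stations, it follows from Lemma 9(iv). Thus all stations still have the same value of $F$.

List the nodes and arcs so that every arc comes after its tail and before its head. List the stations accordingly, starting with $h^*R_1e_1$. At a node use the order $1,2,3$. On an arc use the order in which its word removes the stations.

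Give the stations decreasing, equally spaced heights in $[0,c_2\eta^2]$. For large $\beta$, the spacing divided by $\delta$ tends to infinity. At each fork $v$, reset the height of vertex $2$ to that of vertex $1$ plus $\theta_v$.

Realize these heights by adding bumps in $u$ with disjoint supports, each constant on a ball of radius comparable to $\eta$ about its station. This is possible by Lemma 9(iii), since $u$ is injective on $V_t$. The Hessians of the bumps are $O(c_2)$, so convexity is preserved for small $c_2$.

*Step 4: the run.* Reflections are isometries in barycentric coordinates. The errors in Lemma 9(ii) therefore add up to $O(\kappa^{-2d}\delta^2)=O(\kappa^2\delta)$ along any path, and a path contains at most one nonzero correction. As long as the run follows a path, each trial point is within $O(\delta)$ of its station. The last three points of a word correspond to the vertices of its head. Their values are thus ordered by the heights, except for vertices $1$ and $2$ of a fork.

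Away from this choice at a fork, the next letter of the word names the worst vertex. The new point is better than the vertex to be removed next, since consecutive letters differ. It is worse than the vertices outside the triple. Hence the reflection is accepted, and no expansion is tried.

At a fork $v$ of type $h^i$, the value at vertex $1$ minus the value at vertex $2$ is
$$m_i(\zeta)-\theta_v+O(\kappa^2\delta).$$
The method starts the word $123\dots$ or $213\dots$ according to the sign. A tie may be resolved either way. Thus the run carries out the bisections of Step 2.

At the sink, the accumulated word is $\exp(\xi)h^*$ up to $O(\kappa^2\delta)$, where $\xi$ corresponds to $K_t\zeta+O(\kappa\delta)$. Vertex $1$ is now worst, and its reflection has the greatest height. An inside contraction follows, and Lemma 6 completes the sweep. Since reflections preserve volume, we obtain (11). □

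## 7. Convergence to a Nonstationary Point

**Theorem 2.** *There is $n_0$ with the following property. For every $n\ge n_0$, there exist a strictly convex function $f\in C^3(\mathbb R^n)$ with bounded level sets and a nonempty open set $\mathcal U\subset\mathbb R^{n\times(n+1)}$ of nondegenerate simplices such that every run of the Nelder–Mead method with standard coefficients and $S^{(0)}\in\mathcal U$ satisfies*
$$S^{(k)}\to x^*e^T,\qquad\nabla f(x^*)\ne0 .$$
*The point $x^*$ may depend on the run. Ties may be broken arbitrarily, and only reflections and contractions occur.*

**Proof.** Take the sweeps of Lemma 7 and the maps of Lemma 8. Apply Lemma 10 with $C_1$ larger than $1$ and than the norms of all partial products of the $I+K_t$. Write $Y_a$ for vertical translation by $a$.

If $\|\zeta\|\le\delta$, then after $T$ sweeps the deviation is $a\partial_y+O(\kappa\delta)$, with $a=O(\delta)$. Since $S_T=D^mS_0$ and $D^m$ does not depend on $\kappa$, we can fix $\kappa$ so small that the run takes
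$$\exp(\zeta)S_0\quad\text{to}\quad Y_aD^m\exp(\zeta')S_0,\qquad\|\zeta'\|\le\delta,\quad|a|\le1. \tag{12}$$
This holds for every objective within $\delta^2$ of $F=\varphi+\varepsilon y$ on $\mathcal B$.

Next we smooth $\varphi$. For $r\ge4$ and $\varepsilon'>0$, put
$$g(u)=\Big(\sum_{t,A}\big(\psi_{t,A}(u)\big)_+^r+\sum_{k\in\mathbb Z}\big(\varepsilon'\mu^k(\|D_0^{-k}u\|^2-1)\big)_+^r\Big)^{1/r}.$$
On a compact set, the terms with very negative index vanish. By (7), the terms with large positive index decay geometrically, together with their derivatives up to order three. The second sum is positive for $u\ne0$. Hence $g$ is $C^3$ away from zero.

As an $\ell^r$ norm of nonnegative convex functions, $g$ is convex. It satisfies $g(0)=0$ and $g\circ D_0^m=\mu^mg$. For large $r$ and small $\varepsilon'$, we have $|g-\varphi|\le\delta^2/2$ on $\mathcal B$.

Every small $u\ne0$ has the form $D_0^{mk}u'$, where $u'$ lies in a fixed compact set not containing zero and $k\to\infty$ as $u\to0$. For $i\le3$, the derivatives of order $i$ at $u$ are $O(\mu^{mk}\|D_0^{-mk}\|^i)$. They tend to zero by (7). Thus $g\in C^3(\mathbb R^{n-1})$.

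Choose a positive integer $M$ with $\mu^{-k}\|D_0^k\|^{2M}\to0$, and define
$$f(u,y)=g(u)+\|u\|^{2M}+y^2 .$$
This function is $C^3$, strictly convex and coercive. Its only stationary point is the origin.

Let $E_s(u,y)=(u,sy)$ and $\Phi_{a,k}=Y_aD^{mk}E_s$. Then
$$\mu^{-mk}\big(f\circ\Phi_{a,k}-a^2\big)=g(u)+2as\,y+\mu^{mk}s^2y^2+\mu^{-mk}\|D_0^{mk}u\|^{2M}.$$
There are $\rho\in(0,\min(1,\varepsilon/4))$ and $k_0$ such that this is within $\delta^2$ of $F$ on $\mathcal B$ whenever $|a-\varepsilon/2|\le\rho$, $|s-1|\le\rho$ and $k\ge k_0$. Increase $k_0$ so that $2\sum_{k\ge k_0}\mu^{mk}\le\rho$.

The method is invariant under affine changes of variables and under increasing affine transformations of the values. Hence (12) shows that the run for $f$ takes $\Phi_{a_k,k}\exp(\zeta_k)S_0$ to $\Phi_{a_{k+1},k+1}\exp(\zeta_{k+1})S_0$, with
$$\|\zeta_{k+1}\|\le\delta,\qquad|a_{k+1}-a_k|\le2\mu^{mk}.$$
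If $a_{k_0}=\varepsilon/2$ and $\|\zeta_{k_0}\|\le\delta$, this can be repeated indefinitely, and $a_k\to a^*\ge\varepsilon/4$. All intermediate vertices lie in $\Phi_{a_k,k}(\mathcal B)$. By (7), they converge to $x^*=(0,a^*)$, where $\nabla f(x^*)=(0,2a^*)\ne0$.

Finally, the maps $E_s\exp(\zeta)$ with $|s-1|<\rho$ and $\|\zeta\|<\delta$ cover a neighborhood of the identity in the affine group. That group acts simply transitively on nondegenerate labeled simplices. The admissible initial simplices therefore contain a nonempty open set. □

**Corollary 1.** *Let $n\ge n_0$. For the function of Theorem 2, the method fails with positive probability whenever the initial simplex has an everywhere positive probability density. Moreover, for each nondegenerate simplex $S$, there is a strictly convex $C^3$ function with bounded level sets for which the method fails from all simplices near $S$.*

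**Proof.** The set $\mathcal U$ has positive measure. For the second assertion, compose $f$ with an affine map that sends $S$ into $\mathcal U$. □

## 8. Conclusions

In high dimensions, strict convexity, three continuous derivatives and a random initial simplex together do not guarantee that the Nelder–Mead method finds the minimizer. Both kinds of convergence studied in [7] hold in our example: the vertex values have a common limit, and the simplices converge to a point. The limit is nevertheless nonstationary on an open set of initial data. Since no expansion is ever tried, the result also covers the restricted method of [3] and the expansion rule of the 1965 paper [1].

The construction is an existence proof. We have not estimated $n_0$, and the set $\mathcal U$ that we obtain is very small. The Hessian of $f$ is singular at the limit points. The failure is stable under perturbation of the initial simplex, but we do not claim stability under general perturbations of $f$.

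Three questions remain. What is the least dimension in which Theorem 2 holds? Can $f$ be infinitely differentiable, given that our smoothness is limited by the eigenvalue gap in Lemma 5? Can an open set of failures occur when the Hessian is continuous and positive definite everywhere?
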